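\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\CLWE}{\mathrm{CLWE}}
\newcommand{\zopt}{z^{\mathrm{OPT}}}
\newcommand{\vect}{\mathrm{vec}}

\begin{document}
\title{A Square-Root Barrier for Training a One-Node ReLU Network\\ with Gaussian Noise, Assuming Lattice Problems Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ samples in dimension $p$ are labeled by a bounded one-node ReLU network plus independent Gaussian noise of comparable size. The least squares fit has excess risk about $p/n$. The standard polynomial-time methods only guarantee excess risk $O(\sqrt{p/n})$, and a training objective within a factor of about $1+\sqrt{p/n}$ of the optimum. In this paper, we prove that the square root cannot be avoided, assuming that continuous learning with errors is hard. This assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors. First, for every fixed $k>1$ and $\delta>0$, with $n=\lceil p^k\rceil$, no polynomial-time algorithm attains excess risk $(p/n)^{1/2+\delta}$ under all bounded input distributions, whatever form its predictor takes. Second, none attains the approximation ratio $1+(p/n)^{1/2+\delta}$ for training. Under a subexponential form of the assumption, both bounds are tight up to powers of $\log n$. For bounded instances, this answers the question of Dey, Wang and Xie about the best guarantee in their statistical model. Finally, the same reduction shows that the known polynomial-time sample bound for margin halfspaces with random label flips has optimal exponents, when margin and accuracy are polynomially related.
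\end{abstract}

\section{Introduction}

The smallest ReLU network has one node and computes $f_\theta(x)=\max\{0,x^\top\beta+\beta_0\}$, where $\theta=(\beta,\beta_0)\in\R^p\times\R$. To train it on samples $\{(X_i,Y_i)\}_{i=1}^n$ is to solve
\begin{align*}
\zopt=\min_{\theta}\, z(\theta),\qquad z(\theta):=\frac1n\sum_{i=1}^n\big(f_\theta(X_i)-Y_i\big)^2. \tag{One-Node-ReLU}\label{eq:train}
\end{align*}
Dey, Wang and Xie~\cite{DWX} showed that this problem is NP-hard for arbitrary data and solvable in polynomial time when $\zopt=0$. They also considered the case in between, where the labels are the outputs of a true network plus Gaussian noise. There they proved an asymptotic approximation ratio that does not depend on $n$, and conjectured that their guarantee is the best possible.

For bounded instances, the ratio can in fact be driven to $1$ by minimizing a classical convex surrogate~\cite{AHW,KKKS}. What is left of the question is the speed. Least squares has error about $p/n$, while the surrogate is only known to have error $\sqrt{p/n}$. In terms of samples, error $t$ costs about $p/t$ if computation is free, and $p/t^2$ with the surrogate. The NP-hardness proofs do not tell us whether this price must be paid, because they choose the labels adversarially.

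We prove, under a standard lattice assumption, that it must be paid whenever $n$ is a fixed power of $p$ greater than one. The lower bound applies to every polynomial-time algorithm, including those that fit a much larger network.

Two points about its scope should be kept in mind. \emph{The noise in our hard instances is exactly Gaussian, independent of the input, and of known variance.} The input distribution, however, is one that we construct, so the result concerns guarantees that hold for all bounded input distributions.

Section~\ref{sec:theory} states the results and compares each with earlier work. Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\section{Main Theoretical Results}\label{sec:theory}

We measure an algorithm in two ways:
\begin{enumerate}
\item Training: it returns parameters $\theta$, and we consider the ratio $z(\theta)/\zopt$.
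\item Prediction: it returns any function $h:\R^p\to\R$, and we consider the error of $h$ on a new sample. We call such an algorithm an \emph{estimator}. Its running time includes the time to evaluate $h$ at a point.
\end{enumerate}
Algorithms may be randomized. As in~\cite{BRST}, real numbers are handled to polynomially many bits, and we suppress the rounding.

\subsection{The Statistical Model and the Two Known Rates}

\begin{assumption}[Statistical Model $\Model(p,B,\gamma)$]\label{ass:model}
The samples are independent copies of $(X,Y)\in\R^p\times\R$, where
\[
Y=f_{\theta^*}(X)+\epsilon,\qquad \epsilon\sim N(0,\gamma^2)\text{ is independent of }X.
\]
The distribution of $X$ and the parameter $\theta^*=(\beta^*,\beta_0^*)$ satisfy $\E X=0$ and $\|\theta^*\|\le B$, and almost surely $\|X\|\le\sqrt p$ and $|X^\top\beta^*+\beta_0^*|\le B$. The algorithm is given $B$ and $\gamma$.
\end{assumption}

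This is a bounded version of the model in~\cite{DWX}. That model also has an identifiability condition, which can be added to our hard instances (see the end of Section~\ref{sec:reduction-proof}). The \emph{excess risk} of a predictor $h$ is
\[
\Risk(h):=\E\big(h(X)-Y\big)^2-\gamma^2=\E\big(h(X)-f_{\theta^*}(X)\big)^2 .
\]

The next two propositions are our benchmarks. In both, $C$ is an absolute constant, the data follow $\Model(p,B,\gamma)$ with $B\le\gamma$, and $n\ge Cp\log n$ with $n\ge 2$.

\begin{proposition}[Fast Rate]\label{prop:fast}
With probability at least $0.99$, for all $t\ge0$ and all $\theta$ with $z(\theta)\le(1+t)\zopt$,
\[
\Risk\big(\min\{B,f_\theta\}\big)\le C\gamma^2\Big(t+\frac{p\log n}{n}\Big).
\]
In particular, the clipped least squares fit has excess risk $O(\gamma^2p\log n/n)$.
\end{proposition}

\begin{proposition}[Slow Rate]\label{prop:slow}
In polynomial time one can compute
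\begin{enumerate}
\item[(a)] parameters $\theta$ with $\E\,\Risk(f_\theta)\le 2B\gamma\sqrt{(p+1)/n}$;
\item[(b)] parameters $\theta$ with $z(\theta)/\zopt\le 1+C\big(\frac B\gamma\sqrt{p/n}+p\log n/n\big)$ with probability at least $0.9$.
\end{enumerate}
\end{proposition}

\paragraph{Comparison with related results:} Neither proposition is new in substance. The first is standard least squares theory. The second uses the matching loss of Auer, Herbster and Warmuth~\cite{AHW} and the GLM-tron analysis of Kakade, Kalai, Kanade and Shamir~\cite{KKKS}. Short proofs in our normalization are in Section~\ref{sec:benchmarks}. The asymptotic ratio proved in~\cite{DWX} is larger than $3/2$, so part (b) already improves it for bounded instances.

\subsection{The Slow Rate Is Optimal in Polynomial Time}

Our starting point is the continuous learning with errors problem of Bruna, Regev, Song and Tang~\cite{BRST}.

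\begin{definition}[$\CLWE(m,\alpha)$]
A source produces independent pairs $(g,b)\in\R^m\times[-\frac12,\frac12)$ with $g\sim N(0,I_m)$. In a \emph{planted} source,
\[
b=\sqrt m\,g^\top w+e \pmod 1,
\]
where $e\sim N(0,\alpha^2)$ is fresh noise and the secret $w$ is a uniformly random unit vector, chosen once. In the \emph{null} source, $b$ is uniform and independent of $g$. An algorithm \emph{solves} $\CLWE(m,\alpha)$ if its acceptance probabilities in the two cases differ by at least $1/2$.
\end{definition}

\begin{assumption}[Hardness of CLWE]\label{ass:clwe}
For every constant $K>0$, no polynomial-time algorithm solves $\CLWE(m,m^{-K})$ for all large $m$.
\end{assumption}

The main theorem of~\cite{BRST} turns an algorithm violating Assumption~\ref{ass:clwe} into a polynomial-time quantum algorithm that approximates the lattice problems GapSVP and SIVP within a polynomial factor on every lattice. (In their normalization our frequency is $\sqrt{2\pi m}$, and they require at least $2\sqrt m$.) See~\cite{GVV} for a classical reduction from ordinary learning with errors to CLWE.

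The \emph{subexponential form} of Assumption~\ref{ass:clwe} says that, for some $c_0\in(0,1)$, no algorithm with running time $2^{m^{c_0}}$ solves $\CLWE(m,2^{-m^{c_0}})$ for all large $m$.

\begin{theorem}[Optimal Exponent]\label{thm:main}
Fix rational numbers $k>1$ and $\delta>0$, and let $n=\lceil p^k\rceil$. Under Assumption~\ref{ass:clwe}, no polynomial-time estimator achieves
\[
\Risk(h)\le (p/n)^{1/2+\delta}
\]
with probability at least $2/3$ on every instance of $\Model(p,1,1)$, for all large $p$. Under the subexponential form, the same holds with $\sqrt{p/n}\,/(\log n)^{C_0}$ on the right, where $C_0=15/c_0$.
\end{theorem}

\begin{corollary}[Optimal Approximation Ratio]\label{cor:train}
Let $k,\delta,n$ be as in Theorem~\ref{thm:main}. Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm for \ref{eq:train} achieves
\[
z(\theta)\le\big(1+(p/n)^{1/2+\delta}\big)\zopt
\]
with probability at least $3/4$ on every instance of $\Model(p,1,1)$, for all large $p$. Under the subexponential form, the same holds for the ratio $1+\sqrt{p/n}\,/(\log n)^{C_0+1}$.
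\end{corollary}

Both statements match Proposition~\ref{prop:slow}. They follow from a reduction that also captures the dependence on the signal-to-noise ratio. To state it, take $p\ge2m^2$ and $M=\lfloor(p-1)/m^2\rfloor$. For a sign $s$, a block index $j\in[M]$ and a unit vector $x\in\R^m$, put
\[
\Phi(s,j,x):=s\sqrt{p/2}\;\big(\mathbf e_j\otimes\vect(xx^\top),\,1,\,\mathbf 0\big)\in\R^p ,
\]
where $\mathbf e_j$ is the $j$th basis vector of $\R^M$ and $\mathbf 0$ pads the vector to length $p$. Let $\mathcal U_{p,m}$ be the law of $\Phi(s,j,x)$ when $s,j,x$ are independent and uniform.

\begin{theorem}[Reduction]\label{thm:reduction}
There are absolute constants $c>0$ and $m_0$ such that the following holds whenever $m\ge m_0$ and $2m^2\le p\le n$. Suppose that an estimator uses $n$ samples, has running time $T$, and meets one of the following guarantees with probability at least $2/3$.
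\begin{enumerate}
\item[(a)] For some $0<B\le\gamma$, on every instance of $\Model(p,B,\gamma)$,
\[
\Risk(h)\le c\,m^{-7}\min\big\{B^2,\;B\gamma\sqrt{p/n}\big\}.
\]
\item[(b)] On every instance of $\Model(p,n^3\gamma,\gamma)$ whose input distribution is $\mathcal U_{p,m}$,
\[
\Risk(h)\le c\,m^{-2}\gamma^2\sqrt{p/n}.
\]
\end{enumerate}
Then, for every $\alpha\le n^{-3}$, $\CLWE(m,\alpha)$ can be solved in time $\mathrm{poly}(n)\cdot T$.
\end{theorem}

The zero predictor has excess risk at most $B^2$. So, by Proposition~\ref{prop:slow}(a), the minimum in (a) is attainable up to a constant factor. Part (b) shows that if weights of polynomial size are allowed, the barrier persists for one explicit input distribution that the estimator knows in advance.

We now explain the reduction, with $\gamma=1$. Write a planted sample as $g=\rho\sqrt m\,x$ with $\|x\|=1$, and let $v=m\,x^\top w$. Then $b=\rho v+e \pmod 1$. We would like to give $x$ the label $F(v)$ plus Gaussian noise, where
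\[
F(t):=\lambda\max\{0,\,1-t^2/\tau^2\}
\]
for a height $\lambda$ and a small width $\tau$. This is a one-node ReLU network in the features $xx^\top$. We do not know $v$, so we use the guess $\hat v=b/\rho$. The guess is accurate when $|v|$ is small. When $|v|$ is large, $\rho v$ may land near a nonzero integer, and then we produce a false signal.

False signals are far more frequent than true ones. The key step is to \emph{withhold the radius $\rho$ from the estimator}. Changing $\rho$ does not move the hyperplane $v=0$, but it moves all the other level sets $\rho v\in\mathbb Z$. Given $x$ alone, a true signal is therefore certain, while a false signal is a rare random event. A bounded shift of small probability $q$ changes a Gaussian by $O(q^2)$ in relative entropy. So if $q\ll 1/\sqrt n$, the false signals are statistically invisible, even to someone who knows $w$. The true signals still contribute about $q/\mathrm{poly}(m)$ to the risk.

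Two further steps complete the construction. We delete the samples with $\sigma<|\hat v|\le\tau$, for a second width $\sigma\le\tau$. This makes the signal rare without making the weights large. We also hide the unknown source in one of $M$ blocks, which turns $1/\sqrt n$ into $\sqrt{M/n}$. Algorithm~\ref{algo:reduction} gives the details.

\begin{algorithm}[h]
\caption{Solving CLWE with an Estimator}\label{algo:reduction}
\begin{algorithmic}[1]
\State \emph{Input}: A source $\mathcal S$, an estimator, parameters $\lambda$ and $\sigma\le\tau$, and $\kappa:=\sigma/(3\sqrt m)$.
\State \emph{Output}: Accept (planted) or reject (null).
\Function{Draw}{source}
\Repeat
\State Take $(g,b)$ from the source. Set $\rho\gets\|g\|/\sqrt m$, \ $x\gets g/\|g\|$, \ $\hat v\gets b/\rho$.
\Until{$\rho\in[1,2]$ and $|\hat v|\notin(\sigma,\tau]$}
\State \Return $(x,\hat v,V)$, where $V=1$ if $|\hat v|\le\sigma$ and $V=-1$ otherwise.
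\EndFunction
\State Choose $J\in[M]$ uniformly and set $\mathcal S_J\gets\mathcal S$.
\State For each $j\ne J$, simulate a planted source $\mathcal S_j$ with its own uniformly random secret $w_j$.
\For{$i=1,\dots,n$}
\State Choose $s\in\{\pm1\}$ and $j\in[M]$ uniformly, and $\epsilon_i\sim N(0,1)$.
\State Set $(x,\hat v,V)\gets\textsc{Draw}(\mathcal S_j)$, \ $X_i\gets\Phi(s,j,x)$, and
\[
Y_i\gets\epsilon_i+\begin{cases}0&\text{if }s=-1,\\ F(m\,x^\top w_j)&\text{if }s=1,\ j\neq J,\\ F(\hat v)&\text{if }s=1,\ j=J.\end{cases}
\]
\EndFor
\State Run the estimator on $\{(X_i,Y_i)\}_{i=1}^n$ to get $h$. Let $U(x):=\mathbf 1\{h(\Phi(1,J,x))>\lambda/2\}$.
\State Call $\textsc{Draw}(\mathcal S)$ another $\lceil1000/\kappa^2\rceil$ times. Accept if the average of $U(x)V$ is at least $3\kappa/8$.
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with related results:} The hardness results for one ReLU node that we know of use labels outside the statistical model. This is true of the results on exact and approximate training~\cite{DWX,GKMR,Myr}, and of those on agnostic learning~\cite{DKMRa,DKR}, the second of which is also based on lattices. CLWE has been used to show that a periodic neuron cannot be learned in polynomial time~\cite{SZB}. A ReLU node \emph{can} be learned in polynomial time, so our reduction has to be valid for a prescribed number of samples and fail beyond it. A gap between fast and slow rates is known for sparse linear regression, for estimators that must return sparse vectors~\cite{ZWJ}. A square-root threshold is also conjectured for linear regression in which only a few responses are noiseless; see~\cite{CS}. To our knowledge, Theorem~\ref{thm:main} is the first gap between statistical and computational rates for one ReLU node with Gaussian noise.

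The closest technique is that of Diakonikolas, Kane, Manurangsi and Ren~\cite{DKMRb} for halfspaces with Massart noise; see also~\cite{NT}. We take from these works the ideas of blurring a periodic structure away from the origin and of passing to monomial features. Their noise rate depends on the input, and their hardness relies on that dependence. The second moment bound for rare Gaussian shifts is classical~\cite{IS}. What is new here is to keep a single sharp layer and to make all the others so rare that they cannot be told from independent noise.

\subsection{A Threshold Node With Random Label Flips}

The same sampler applies to classification. A \emph{margin instance} consists of a distribution of unit vectors $X\in\R^p$ and a unit vector $\beta^*$ with $|X^\top\beta^*|\ge1/\sqrt p$ almost surely. The label is $\mathrm{sgn}(X^\top\beta^*)$, flipped independently with probability $\zeta$.

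\begin{theorem}[Random Classification Noise]\label{thm:rcn}
Fix rational numbers $k>1$, $\delta>0$ and $\zeta\in(0,1/2)$, and let $n=\lceil p^k\rceil$. Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm using $n$ samples returns a classifier $h$ with
\[
\Prob\big(h(X)\ne\mathrm{sgn}(X^\top\beta^*)\big)\le(p/n)^{1/2+\delta}
\]
with probability at least $2/3$ on every margin instance, for all large $p$.
\end{theorem}

\paragraph{Comparison with related results:} For margin $\Gamma$ and error $t$, the sample complexity of this problem is $\widetilde\Theta(1/(\Gamma^2t))$. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ} gave an efficient algorithm with $\widetilde O(1/(\Gamma^2t^2))$ samples. They also proved a lower bound of $\widetilde\Omega(1/(\Gamma^{1/2}t^2))$ for statistical query algorithms and low-degree tests. Since $p=\Gamma^{-2}$ here, Theorem~\ref{thm:rcn} matches their upper bound in both exponents when $\Gamma$ and $t$ are polynomially related. It is conditional, but it covers all polynomial-time algorithms.

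\section{Conclusions}\label{sec:conclusion}

Under Assumption~\ref{ass:clwe}, independent Gaussian noise is enough to make \ref{eq:train} hard. For bounded instances with $n=\lceil p^k\rceil$, the best polynomial-time excess risk and the best polynomial-time excess in the approximation ratio both have exponent exactly $1/2$ in $p/n$. No initialization, local search or overparameterization can improve this exponent for all input distributions.

Several questions are not settled here. Our bounds lose at least a power of $\log n$, so they say nothing when $n$ is proportional to $p$. The input distribution in Theorem~\ref{thm:main} depends on $\theta^*$, and the fixed distribution in Theorem~\ref{thm:reduction}(b) needs large weights. It would be good to have a fixed distribution and bounded weights together. We also do not know whether a lattice reduction can produce standard Gaussian inputs with a large negative intercept.

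\section{Proofs of the Results in Section~\ref{sec:theory}}\label{sec:proofs}

Dividing the labels and parameters by $\gamma$, we assume throughout that $\gamma=1$.

\subsection{Proofs of Propositions~\ref{prop:fast} and~\ref{prop:slow}}\label{sec:benchmarks}

Write $Z_i=(X_i,1)$, $\epsilon=(\epsilon_i)_{i=1}^n$ and $d_\theta=(f_\theta(X_i)-f_{\theta^*}(X_i))_{i=1}^n$.

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Condition on the inputs. By Sauer's lemma there are at most $(n+1)^{p+1}$ active sets $\{i:Z_i^\top\theta>0\}$. For each of them, $d_\theta$ lies in a fixed subspace of dimension at most $p+2$. Apply the $\chi^2$ tail bound to the projection of $\epsilon$ on each subspace, and take a union bound. With probability at least $0.995$ we get $n/2\le\|\epsilon\|^2\le2n$ and $|\epsilon^\top d_\theta|\le\sqrt Q\,\|d_\theta\|$ for all $\theta$, where $Q=O(p\log n)$. Since $nz(\theta)=\|d_\theta-\epsilon\|^2$, it follows that
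\begin{equation}\label{eq:basic}
\tfrac12\|d_\theta\|^2-2Q\;\le\; nz(\theta)-\|\epsilon\|^2\;\le\;2\|d_\theta\|^2+Q\qquad\text{for all }\theta .
\end{equation}
If $z(\theta)\le(1+t)\zopt\le(1+t)\|\epsilon\|^2/n$, then $\|d_\theta\|^2\le4tn+4Q$.

Consider the sets $S_{\theta,u}=\{x:|\min\{B,f_\theta(x)\}-f_{\theta^*}(x)|>u\}$. Each is a Boolean combination of a bounded number of halfspaces, so they form a class of VC dimension $O(p)$. By the relative Vapnik--Chervonenkis inequality~\cite[Chapter 5]{AB}, with probability at least $0.995$ all of them satisfy
\[
\Prob(X\in S_{\theta,u})\le\frac2n\,\#\{i:X_i\in S_{\theta,u}\}+O\Big(\frac{p\log n}n\Big).
\]
Integrate against $2u\,du$ over $[0,B]$. Clipping at $B$ does not increase any error, because $0\le f_{\theta^*}(X)\le B$. Hence $\Risk(\min\{B,f_\theta\})\le2\|d_\theta\|^2/n+O(B^2p\log n/n)$, and $B\le1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
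The ReLU function is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:monotone}
\big(f_\theta(X_i)-f_{\theta^*}(X_i)\big)\,Z_i^\top(\theta-\theta^*)\ge\big(f_\theta(X_i)-f_{\theta^*}(X_i)\big)^2 .
\end{equation}

(a) Let $\theta_1=0$ and $\theta_{i+1}=\theta_i+\mu(Y_i-f_{\theta_i}(X_i))Z_i$, with step size $\mu=B/\sqrt{(p+1)n}\le1/(p+1)$. Put $r_i=\E\,\Risk(f_{\theta_i})$. By \eqref{eq:monotone},
\[
\E\|\theta_{i+1}-\theta^*\|^2\le\E\|\theta_i-\theta^*\|^2-2\mu r_i+\mu^2(p+1)(r_i+1).
\]
Summing over $i\le n$ gives $\mu\sum_i r_i\le2B^2$. Return $\theta_i$ for a uniformly random $i\in[n]$.

(b) The function $L(\theta)=\sum_i\big(\frac12f_\theta(X_i)^2-Y_iZ_i^\top\theta\big)$ is convex. Its gradient $\sum_i(f_\theta(X_i)-Y_i)Z_i$ is $n(p+1)$-Lipschitz. In $O(np)$ steps, the Frank--Wolfe method on the ball of radius $B$ finds a point $\theta$ with $\nabla L(\theta)^\top(\theta-\theta')\le1$ for all $\theta'$ in the ball~\cite{Jaggi}. Taking $\theta'=\theta^*$ and using \eqref{eq:monotone},
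\[
\|d_\theta\|^2\le1+2B\,\Big\|\sum_i\epsilon_iZ_i\Big\| .
\]
By Markov's inequality, the right side is at most $1+40B\sqrt{n(p+1)}$ with probability at least $0.95$. By \eqref{eq:basic}, $n\zopt\ge\|\epsilon\|^2-2Q\ge n/4$ and $n(z(\theta)-\zopt)\le2\|d_\theta\|^2+3Q$. Dividing gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:reduction-proof}

We first analyze the function \textsc{Draw}. In the next three lemmas, $m$ is sufficiently large and
\begin{equation}\label{eq:params}
0<\lambda\le1,\qquad 0<\sigma\le\tau\le\frac1{144\sqrt m},\qquad \eta:=n^{-2}\le\sigma\tau .
\end{equation}
The noise $e$ of every planted source is conditioned on $|e|\le\eta$; we account for this later. For a planted source with secret $w$, we write $v=m\,x^\top w$.

\begin{lemma}\label{lem:draw}
Each trial of \textsc{Draw} succeeds with probability at least $1/12$. For a planted source with any fixed secret, the output $(x,\hat v,V)$ has the following properties.
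\begin{enumerate}
\item[(i)] If $|v|\le1/5$, then $|\hat v-v|\le\eta$.
\item[(ii)] If $|v|>1/5$, then $\Prob(V=1\mid x)\le144\sqrt m\,\sigma$.
\item[(iii)] The event $G=\{|v|\le\sigma/2\}$ has probability at least $\kappa=\sigma/(3\sqrt m)$, and $V=1$ on $G$.
\end{enumerate}
For the null source, $V$ is independent of $x$ and $\E V\le0$.
\end{lemma}

\begin{proof}
We use three standard facts about $g\sim N(0,I_m)$ for large $m$. The direction $x$ is uniform and independent of $\rho$. The density of $\|g\|$ is at most $1$, and $\Prob(\rho\in[1,2])\ge1/3$. The density of $x^\top w$ is at most $\sqrt m$ everywhere, and at least $\sqrt m/3$ on $[-1/m,1/m]$.

Let $\Prob_0$ be the law of one trial conditioned on $\rho\in[1,2]$. Under $\Prob_0$, the direction $x$ is uniform and independent of $\rho$, and $\rho$ has density at most $3\sqrt m$. The output of \textsc{Draw} has the law $\Prob_0$ conditioned on $|\hat v|\notin(\sigma,\tau]$.

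(i) Here $|\rho v+e|\le2/5+\eta<1/2$. Thus $b=\rho v+e$ with no reduction modulo $1$, and $|\hat v-v|=|e|/\rho\le\eta$.

(ii) Fix $x$ and $e$. If $|\hat v|\le t$, then $\rho v+e$ is within $2t$ of an integer. As $\rho$ runs over $[1,2]$, the number $\rho v+e$ runs over an interval of length $|v|$. The points of this interval within $2t$ of an integer have measure at most $4t(|v|+1)$. The corresponding values of $\rho$ have measure at most $4t(1+1/|v|)\le24t$. Therefore
\[
\Prob_0\big(|\hat v|\le t\mid x\big)\le72\sqrt m\,t\qquad\text{for all }t>0 .
\]
With $t=\tau$, this shows that the trial is kept with conditional probability at least $1/2$. With $t=\sigma$, it then gives (ii). Also $\Prob_0(|v|>1/5)\ge1/2$, so a trial succeeds with probability at least $\frac13\cdot\frac12\cdot\frac12$.

(iii) On $G$, part (i) gives $|\hat v|\le\sigma/2+\eta\le\sigma$. So the trial is kept and $V=1$. The probability of $G$ for the output is therefore at least $\Prob_0(G)\ge(\sigma/m)(\sqrt m/3)=\kappa$.

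For the null source, $(\rho,b)$ is independent of $x$, and both the acceptance of a trial and $V$ depend only on $(\rho,b)$. Moreover, $\Prob_0(|\hat v|\le\sigma)\le\Prob_0(|\hat v|\le\tau)\le4\tau<1/2$. Hence a trial succeeds with probability at least $1/6$, and $\E V\le0$.
\end{proof}

The second lemma shows that the guessed labels are close to the correct ones. It is essential that the bound is quadratic in $\sigma$, while the probability of $G$ is linear in $\sigma$.

\begin{lemma}\label{lem:labels}
For a planted source with any fixed secret, let $P_x$ be the conditional law of $F(\hat v)+\epsilon$ given $x$, where $\epsilon\sim N(0,1)$ is independent of the output of \textsc{Draw}. Then
\[
\mathrm{KL}\big(P_x\,\|\,N(F(v),1)\big)\le2\cdot144^2\,m\,\sigma^2\lambda^2 .
\]
\end{lemma}

\begin{proof}
Condition on $x$ and let $D=F(\hat v)-F(v)$, so that $|D|\le\lambda\le1$. The likelihood ratio of $P_x$ to $N(F(v),1)$ at the point $F(v)+y$ is $\E_D\exp(Dy-D^2/2)$. If $D'$ is an independent copy of $D$, its second moment under $y\sim N(0,1)$ is $\E\exp(DD')$. Since $\exp(u)-1\le2|u|$ for $|u|\le1$,
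\[
\mathrm{KL}\le\chi^2=\E\exp(DD')-1\le2\,(\E|D|)^2 .
\]
Suppose $|v|\le1/5$. The function $F$ is $(2\lambda/\tau)$-Lipschitz, so Lemma~\ref{lem:draw}(i) gives $|D|\le2\lambda\eta/\tau\le2\lambda\sigma$. Suppose $|v|>1/5$. Then $F(v)=0$, and $F(\hat v)=0$ unless $V=1$, so Lemma~\ref{lem:draw}(ii) gives $\E|D|\le144\sqrt m\,\sigma\lambda$. Both cases yield the claim.
\end{proof}

\begin{lemma}\label{lem:test}
Fix any function $U$ from the unit sphere to $\{0,1\}$, and run the last line of Algorithm~\ref{algo:reduction}. For the null source, it accepts with probability at most $0.01$. For a planted source with a fixed secret, it accepts with probability at least $0.99$, provided that the output of \textsc{Draw} satisfies
\begin{equation}\label{eq:err}
\Prob\big(G,\ U(x)=0\big)+\Prob\big(V=-1,\ U(x)=1\big)\le\kappa/4 .
\end{equation}
\end{lemma}

\begin{proof}
For the null source, $\E[UV]=\E U\cdot\E V\le0$. For a planted source, Lemma~\ref{lem:draw}(iii) and \eqref{eq:err} give
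\[
\E[UV]\ge\Prob(G)-\Prob(G,\,U=0)-\Prob(V=-1,\,U=1)\ge3\kappa/4 .
\]
By Chebyshev's inequality, the empirical average differs from $\E[UV]$ by $3\kappa/8$ or more with probability at most $64/9000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\emph{Step 1: parameters.} Note that $p/(4m^2)\le M\le n$. In the two cases of the theorem, choose
\begin{align*}
\text{(a)}\quad&\tau=\frac1{144\sqrt m},\qquad\lambda=\frac{B\tau^2}{2m^2},\qquad\sigma=\min\Big\{\tau,\ \frac{10^{-4}}\lambda\sqrt{\frac M{mn}}\Big\};\\
\text{(b)}\quad&\lambda=1,\qquad\sigma=\tau=10^{-4}\sqrt{\frac M{mn}} .
\end{align*}
In both cases $\sigma\ge10^{-4}/\sqrt{mn}$. Since $n\ge2m^2$, the conditions \eqref{eq:params} hold for large $m$. Also,
\begin{equation}\label{eq:small}
nm\,\sigma^2\lambda^2/M\le10^{-8}.
\end{equation}
Put $r:=\lambda^2\kappa/1280$. Substituting the parameters shows that, for an absolute constant $c>0$,
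\[
r\ge c\min\big\{B^2m^{-7},\,Bm^{-5}\sqrt{p/n}\big\}\ \text{ in case (a)},\qquad r\ge c\,m^{-2}\sqrt{p/n}\ \text{ in case (b)}.
\]
With this $c$, the hypothesis implies that $\Risk(h)\le r$ with probability at least $2/3$.

Algorithm~\ref{algo:reduction} makes $\mathrm{poly}(n)$ calls to \textsc{Draw}. We stop and reject if a call needs more than $n$ trials, so the running time is $\mathrm{poly}(n)\cdot T$. Since $\alpha\le n^{-3}$, each noise value exceeds $\eta$ in absolute value with probability at most $2\exp(-n^2/2)$. By Lemma~\ref{lem:draw}, a call is stopped with probability at most $(11/12)^n$. At a cost of $o(1)$ in the acceptance probabilities, we may thus condition every $e$ on $|e|\le\eta$ and ignore the stopping rule.

\emph{Step 2: an exact instance of the model.} Fix unit vectors $w_1,\dots,w_M$. Let $\nu_j$ be the law of the vector $x$ returned by \textsc{Draw} on the planted source with secret $w_j$. Let $X=\Phi(s,j,x)$, where $s$ and $j$ are independent and uniform and $x\sim\nu_j$. With $A:=\lambda m^2/\tau^2\ge\lambda$, define
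\[
\beta^*=A\sqrt{2/p}\,\Big(-\sum_{j=1}^M\mathbf e_j\otimes\vect(w_jw_j^\top),\ 1,\ \mathbf 0\Big),\qquad\beta_0^*=\lambda-A .
\]
Then
\[
X^\top\beta^*+\beta_0^*=\begin{cases}\lambda-A(x^\top w_j)^2&\text{if }s=1,\\ \lambda-2A+A(x^\top w_j)^2\ \le0&\text{if }s=-1.\end{cases}
\]
So $f_{\theta^*}(X)$ equals $F(m\,x^\top w_j)$ if $s=1$, and $0$ if $s=-1$.

The distribution of $X$ is symmetric, $\|X\|=\sqrt p$, and $|X^\top\beta^*+\beta_0^*|\le2A$. Also $\|\theta^*\|^2\le A^2(2(M+1)/p+1)\le4A^2$. Adding independent $N(0,1)$ noise therefore gives an instance of $\Model(p,2A,1)$. In case (a), $2A=B$. In case (b), $2A\le2\cdot10^8m^3n\le n^3$ for large $m$. In that case the interval $(\sigma,\tau]$ is empty, so each $\nu_j$ is uniform and $X\sim\mathcal U_{p,m}$. In both cases the guarantee of the estimator applies to this instance.

\emph{Step 3: the simulated sample is close to the exact one.} Suppose that $\mathcal S$ is planted, and call its secret $w_J$. Then $w_1,\dots,w_M$ are independent, uniform, and independent of $J$. Define the \emph{ideal run} of Algorithm~\ref{algo:reduction} by replacing $F(\hat v)$ with $F(m\,x^\top w_J)$ in the labels. Given the secrets and $J$, the ideal run draws $n$ independent samples from the instance of Step 2.

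The real run has the same law of $(s,j,x)$. Its conditional law of the label differs only when $s=1$ and $j=J$, which has probability $1/(2M)$. By Lemma~\ref{lem:labels} and \eqref{eq:small}, the relative entropy of the real sample with respect to the ideal one is at most
\[
n\cdot\frac1{2M}\cdot2\cdot144^2m\,\sigma^2\lambda^2\le144^2\cdot10^{-8}.
\]
By Pinsker's inequality, their total variation distance is less than $0.02$. This holds for all values of the secrets and of $J$.

\emph{Step 4: the estimator succeeds on the hidden block.} Let
\[
\Risk_j(h):=\E_{x\sim\nu_j}\big(h(\Phi(1,j,x))-F(m\,x^\top w_j)\big)^2,\qquad\text{so that}\qquad\frac1M\sum_{j=1}^M\Risk_j(h)\le2\,\Risk(h).
\]
In the ideal run, $J$ is independent of $(w_1,\dots,w_M,h)$. By Markov's inequality over $J$, we have $\Risk_J(h)\le20r=\lambda^2\kappa/64$ with probability at least $\frac23\cdot\frac9{10}=0.6$. By Step 3, this event has probability at least $0.58$ in the real run.

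We claim that it implies \eqref{eq:err}. On $G$ we have $F(v)\ge3\lambda/4$, because $\sigma\le\tau$. If $V=-1$, then $F(\hat v)=0$. In that case $F(v)\le2\lambda\sigma\le\lambda/4$ when $|v|\le1/5$, and $F(v)=0$ when $|v|>1/5$. Thus each of the two disjoint events in \eqref{eq:err} forces $|h(\Phi(1,J,x))-F(v)|\ge\lambda/4$. Their total probability is at most $16\,\Risk_J(h)/\lambda^2\le\kappa/4$, as claimed.

The final test uses fresh samples, so Lemma~\ref{lem:test} applies. Algorithm~\ref{algo:reduction} accepts a planted source with probability at least $0.57-o(1)$, and the null source with probability at most $0.01+o(1)$. Hence it solves $\CLWE(m,\alpha)$.
\end{proof}

The identifiability condition of~\cite{DWX} asks for $p+1$ affinely independent points in the support at which the node is active. To meet it in case (a), mix into the law of $X$, with weight $n^{-2}$, the uniform distribution on two sufficiently small balls of equal radius centered at $\pm\sqrt{p/2}\,(\mathbf 0,1,\mathbf 0)$. The node is active on the first ball, and Assumption~\ref{ass:model} still holds. The law of the sample moves by at most $1/n$ in total variation, and no excess risk drops by more than a factor of $2$. So the proof goes through with $c$ halved.

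\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:train}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an estimator exists. Choose an integer $\ell\ge3$ with $\ell(k-1)\delta\ge8$. Given a large $m$, put $p=m^\ell$ and $n=\lceil p^k\rceil$. Then $2m^2\le p\le n$ and $(p/n)^\delta\le m^{-8}\le c\,m^{-7}$. So the hypothesis of Theorem~\ref{thm:reduction}(a) holds with $B=\gamma=1$. We obtain a polynomial-time algorithm for $\CLWE(m,m^{-K})$ with $K=3k\ell+1$, contrary to Assumption~\ref{ass:clwe}.

For the subexponential form, put $p=\lfloor2^{m^{c_0/2}}\rfloor$ instead. For large $m$ we have $m\le(\log_2n)^{2/c_0}$, and hence $(\log n)^{-15/c_0}\le c\,m^{-7}$. Every fixed polynomial in $n$ is eventually below $2^{m^{c_0}}$. So Theorem~\ref{thm:reduction}(a) solves $\CLWE(m,2^{-m^{c_0}})$ within time $2^{m^{c_0}}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
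Suppose that an algorithm achieves the ratio $1+t$ with probability at least $3/4$. Run it and return $h=\min\{1,f_\theta\}$. By Proposition~\ref{prop:fast}, $\Risk(h)\le C(t+p\log n/n)$ with probability at least $0.74$. Here $p/n=n^{-\Omega(1)}$. If $t=(p/n)^{1/2+\delta}$, the bound is at most $(p/n)^{1/2+\delta'}$ for large $p$, where $\delta'=\frac12\min\{\delta,\frac12\}$. If $t=\sqrt{p/n}\,/(\log n)^{C_0+1}$, it is at most $\sqrt{p/n}\,/(\log n)^{C_0}$. Each contradicts the corresponding part of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rcn}}

\begin{proof}
Suppose that such an algorithm exists. Choose an integer $\ell\ge8$ with $\ell(k-1)\delta\ge5$. Given a large $m$, put $p=m^\ell$, $n=\lceil p^k\rceil$ and $\alpha=m^{-3k\ell-1}\le n^{-3}$. This time we use fewer blocks:
\[
M=p/m^7,\qquad\tau=\frac1{144\sqrt m},\qquad\sigma=10^{-4}\sqrt{\frac{\zeta M}{2mn}}\le\frac\tau8 .
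\]
The conditions \eqref{eq:params} on $\sigma$ and $\tau$ hold, and $\lambda$ plays no role. We handle the conditioning of $e$ and the stopping rule as in Step 1 above.

Given secrets $w_1,\dots,w_M$, draw $j$ uniformly and $x\sim\nu_j$. Set
\[
X=\frac1{\sqrt2}\big(\mathbf e_j\otimes\vect(xx^\top),\,1,\,\mathbf 0\big),\qquad
\beta=\Big(-\sum_{j=1}^M\mathbf e_j\otimes\vect(w_jw_j^\top),\ \frac{\tau^2}{4m^2},\ \mathbf 0\Big),
\]
and $\beta^*=\beta/\|\beta\|$. With $v=m\,x^\top w_j$, we have $X^\top\beta=(\tau^2/4-v^2)/(\sqrt2\,m^2)$ and $\|\beta\|\le\sqrt{2M}$.

If $|v|\le1/5$, Lemma~\ref{lem:draw}(i) gives $|v|\le\tau/4$ when $V=1$, and $|v|\ge3\tau/4$ when $V=-1$. So the correct label is $V$ when $|v|\le1/5$, and it is $-1$ when $|v|>1/5$. In all cases $|\tau^2/4-v^2|\ge\tau^2/8$, and thus
\[
|X^\top\beta^*|\ge\frac{\tau^2}{16m^2\sqrt M}=\frac{\sqrt m}{16\cdot144^2\sqrt p}\ge\frac1{\sqrt p}
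\]
for large $m$. This is a margin instance.

Run Algorithm~\ref{algo:reduction} with these inputs and without the sign $s$. Use the correct label in the blocks $j\ne J$ and the label $V$ in block $J$, and flip every label with probability $\zeta$. Let $U(x)=1$ when $h$ gives the label $+1$ to the input built from $(J,x)$, and $U(x)=0$ otherwise.

Suppose that $\mathcal S$ is planted. Given $x$ in block $J$, the label $V$ is wrong with probability $q\le144\sqrt m\,\sigma$, by Lemma~\ref{lem:draw}(ii). The $\chi^2$ divergence of the flipped label from its correct law is $q^2(1-2\zeta)^2/(\zeta(1-\zeta))\le2q^2/\zeta$. So the relative entropy of the whole sample with respect to an exact one is at most
\[
\frac nM\cdot\frac{2\cdot144^2m\,\sigma^2}{\zeta}=144^2\cdot10^{-8},
\]
and the total variation distance is again less than $0.02$.

The number $\kappa/40$ equals $m^{-9/2}\sqrt{p/n}$ times a positive constant depending only on $\zeta$. For large $m$ it exceeds $m^{-5}\sqrt{p/n}\ge(p/n)^{1/2+\delta}$. As in Step 4, Markov's inequality over $J$ shows that, with probability at least $0.58$, the error of $h$ on block $J$ is at most $\kappa/4$. The correct label is $+1$ on $G$, and it is $-1$ whenever $V=-1$. So \eqref{eq:err} holds. By Lemma~\ref{lem:test}, the algorithm solves $\CLWE(m,\alpha)$ in polynomial time, contrary to Assumption~\ref{ass:clwe}.
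\end{proof}

\end{document}
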